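\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}
\usepackage{hyperref}

\newcommand{\A}{\mathbf{A}}
\newcommand{\curX}{\mathbf{A}_{\textup{CUR}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{A counting proof of the lower bound for blind CUR error estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\frenchspacing

\begin{abstract}
A CUR approximation can be built from a few rows and columns of a matrix, but checking its accuracy may take many more. Lazzarino, Pearce, and Pritchard used Yao's minimax principle to show that, when an uncaptured entry may lie in any of $d$ columns, estimating the error with success probability $\pi$ takes at least $(2\pi-1)d$ column queries. We give a one-paragraph proof, which bounds the expected number of inputs on which the estimator is wrong. Under the same hypotheses, it yields the larger bound $(2\pi-1)d/\pi$. Finally, we show that this bound, rounded up, is the exact number of queries needed.
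\end{abstract}

\noindent\textbf{Keywords:} CUR approximation; error estimation; query complexity; lower bounds.

\section{Introduction}

When the entries of a matrix must be measured one at a time, a low-rank approximation is useful only if it can be formed from a small part of the matrix. The CUR decomposition \cite{MD09}, which is assembled from selected rows and columns, can meet this requirement. One would like to estimate its error just as cheaply. The cost of certifying an approximation by matrix-vector products is studied in \cite{LQ26}, but a single such product can involve every entry.

Lazzarino, Pearce, and Pritchard \cite{LPP26} call an error estimator \emph{blind} if it sees only a small set of entries. They propose one that samples extra columns of the residual, and verify in a few lines that its square is unbiased and sub-Gaussian. The theorem announced in their abstract, and the subject of this paper, is a limit on all column-query estimators \cite[Theorem~3]{LPP26}. If a large entry missed by the approximation may lie in any of $d$ columns, then success with probability $\pi$ requires at least $(2\pi-1)d$ queries, even when these are randomized and adaptive.

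The underlying obstruction is well known: an algorithm cannot react to an entry that it does not read. Luan, Pan, Svadlenka, and Zhao \cite[Appendix~D]{LPSZ19} use single-entry perturbations to rule out a posteriori error estimation at sublinear cost. To make the obstruction quantitative, the proof in \cite{LPP26} passes through a distribution on inputs and Yao's principle \cite{Yao77}. A shorter route is available from decision tree complexity, since the problem amounts to computing the OR of $d$ bits of which at most one is set. This is Nisan's block sensitivity argument \cite{Nisan91,BdW02}, also presented as the classical form of the hybrid method \cite{BenDavid20}. It is the simplest earlier proof known to us.

We keep the same obstruction and replace the remaining steps by a count of wrong answers. Whenever the estimator is right on the unperturbed matrix after $q$ queries, it is wrong on at least $d-q$ of the perturbed ones. Taking an expectation gives $\pi(d-q)\le(1-\pi)d$. This proves the theorem of \cite{LPP26} in full and improves it by the factor $1/\pi$. A folklore algorithm for OR then shows that no further improvement is possible.

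\section{Preliminaries}

This section fixes the query model and recalls the hypotheses of \cite[Theorem~3]{LPP26}.

\subsection{Notation}

We write $\|\cdot\|_F$ for the Frobenius norm and $\mathbf{e}_1,\dots,\mathbf{e}_d$ for the canonical basis of $\mathbb{R}^d$. The CUR approximation of $\A$ with row indices $\mathcal{I}$ and column indices $\mathcal{J}$ is
\[
\curX=\A(:,\mathcal{J})\,\A(\mathcal{I},\mathcal{J})^\dagger\,\A(\mathcal{I},:),
\]
and its residual is $\A-\curX$. For $\delta>1$, a \emph{$\delta$-approximation} of $x\ge0$ is a number in $[x/\delta,\delta x]$.

\subsection{Column Queries}

An \emph{estimator} starts with some initial information and a random seed, whose distribution does not depend on the input $\A$. At each step, it either queries a column or stops and returns a number. A query reveals that column of $\A$, of the residual, or of both. Each step is a measurable function of the initial information, the seed, and the earlier answers, so randomized and adaptive strategies are included. The estimator \emph{succeeds} on $\A$ if it returns a $\delta$-approximation of $\|\A-\curX\|_F^2$, and it \emph{fails} otherwise.

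\subsection{The Worst-Case Family}
\label{sec:family}

Let $\mathbf{L}\in\mathbb{R}^{\bar m\times\bar n}$, $h>0$, and $d\ge1$. The inputs are the $(\bar m+1)\times(\bar n+d)$ matrices
\begin{equation}
\label{eq:family}
\A^{(0)}=\begin{pmatrix}\mathbf{L}&\mathbf{0}\\ \mathbf{0}&\mathbf{0}\end{pmatrix},
\qquad
\A^{(j)}=\begin{pmatrix}\mathbf{L}&\mathbf{0}\\ \mathbf{0}&h\mathbf{e}_j^\top\end{pmatrix},
\qquad j=1,\dots,d.
\end{equation}
Their given CUR approximations miss the entry $h$, in the sense that, for some matrix $\mathbf{F}_L$,
\begin{equation}
\label{eq:residuals}
\A^{(0)}-\curX^{(0)}=\begin{pmatrix}\mathbf{F}_L&\mathbf{0}\\ \mathbf{0}&\mathbf{0}\end{pmatrix},
\qquad
\A^{(j)}-\curX^{(j)}=\begin{pmatrix}\mathbf{F}_L&\mathbf{0}\\ \mathbf{0}&h\mathbf{e}_j^\top\end{pmatrix}.
\end{equation}
With $\varepsilon_L=\|\mathbf{F}_L\|_F$, the squared error is $\varepsilon_L^2$ for $\A^{(0)}$ and $\varepsilon_L^2+h^2$ for every other input. Passing from $\A^{(0)}$ to $\A^{(j)}$ changes only column $\bar n+j$ of the matrix and of its residual. We collect these columns in $\mathcal{T}=\{\bar n+1,\dots,\bar n+d\}$. In \cite{LPP26}, $\mathbf{L}$ also has rank one and unit norm, which we do not need.

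\section{Earlier Arguments}
\label{sec:earlier}

For comparison, we outline the two existing routes to the bound $(2\pi-1)d$. Nothing in this section is used in our proofs.

\subsection{The Minimax Argument}

The proof in \cite{LPP26} gives mass $1/2$ to $\A^{(0)}$ and mass $1/(2d)$ to each other input. It fixes a deterministic estimator with $q$ queries and separates two cases, according to whether that estimator succeeds on $\A^{(0)}$. In both, the average success probability is at most $1/2+q/(2d)$. Yao's principle carries this bound over to randomized estimators.

\subsection{The Hybrid Argument}

The argument of \cite{Nisan91,BenDavid20} introduces the probability $p_j$ that column $\bar n+j$ is queried on input $\A^{(0)}$. Linearity of expectation gives $\sum_jp_j\le q$, so some $j$ has $p_j\le q/d$. With a common seed, the runs on $\A^{(0)}$ and $\A^{(j)}$ agree unless that column is queried. Hence the column is queried or one of the two runs fails, and a union bound over these three events gives $1\le q/d+2(1-\pi)$.

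\section{Counting wrong answers}

Like both earlier arguments, ours compares runs that use the same seed. It needs no input distribution, query probabilities, or choice of a particular column. The only quantity we track is the number of inputs on which the estimator fails.

\subsection{Analysis}

The following statement contains \cite[Theorem~3]{LPP26}.

\begin{theorem}
\label{thm:lower}
Let the inputs and residuals be as in \eqref{eq:family} and \eqref{eq:residuals}, with the same initial information for every input. Let $\delta>1$, $h^2>(\delta^2-1)\varepsilon_L^2$, and $\pi\in(1/2,1)$. If a randomized, possibly adaptive, estimator makes at most $q$ queries and succeeds with probability at least $\pi$ on each of $\A^{(0)},\dots,\A^{(d)}$, then
\begin{equation}
\label{eq:lower}
q\ge\frac{2\pi-1}{\pi}\,d.
\end{equation}
In particular, $q<(2\pi-1)|\mathcal{T}|$ is impossible, and $q=\Omega(d)$ for fixed $\pi$.
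\end{theorem}

\begin{proof}
Run the estimator on all inputs with the same seed, and let $Z$ be the number of its failures among $\A^{(1)},\dots,\A^{(d)}$. Suppose that the run on $\A^{(0)}$ succeeds. Its output is then at most $\delta\varepsilon_L^2<(\varepsilon_L^2+h^2)/\delta$, which is too small for every other input. This run leaves at least $d-q$ columns $\bar n+j\in\mathcal{T}$ unread. For each of them, $\A^{(j)}$ answers every query of the run as $\A^{(0)}$ does, so the estimator repeats the run on $\A^{(j)}$ and fails. Thus $Z\ge d-q$ with probability at least $\pi$. Since $Z\ge0$, and each of the $d$ failures has probability at most $1-\pi$,
\[
\pi(d-q)\le\mathbb{E}[Z]\le(1-\pi)d.
\]
Rearranging gives \eqref{eq:lower}.
\end{proof}

\subsection{Sharpness of the bound}

The proof of the lower bound is complete. To see that it loses nothing, we adapt the folklore algorithm for OR that reads a random subset of the bits and makes a biased guess if all are zero. The resulting estimator is tailored to the family and uses the values of $\varepsilon_L$ and $h$, as Theorem~\ref{thm:lower} permits.

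\begin{theorem}
\label{thm:upper}
For the family of Section~\ref{sec:family} and each integer $0\le q\le d$, there is a nonadaptive estimator with $q$ queries that returns the exact squared error with probability $d/(2d-q)$ on every input.
\end{theorem}

\begin{proof}
Set $p=d/(2d-q)$, and query a uniformly random set of $q$ columns in $\mathcal{T}$. If one is nonzero, return $\varepsilon_L^2+h^2$. Otherwise, return $\varepsilon_L^2$ with probability $p$ and $\varepsilon_L^2+h^2$ with probability $1-p$. On $\A^{(0)}$, the output is exact with probability $p$. On any other input, it is inexact with probability $(1-q/d)p=(d-q)/(2d-q)=1-p$.
\end{proof}

\begin{corollary}
In the setting of Theorem~\ref{thm:lower}, the least number of queries that allows success probability at least $\pi$ on every input is $\lceil(2\pi-1)d/\pi\rceil$.
\end{corollary}

\begin{proof}
This many queries are necessary by Theorem~\ref{thm:lower}. They suffice by Theorem~\ref{thm:upper}, because the stated number is at most $d$ and, for $q\le d$, inequality \eqref{eq:lower} is equivalent to $d/(2d-q)\ge\pi$.
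\end{proof}

For example, success probability $2/3$ takes exactly $\lceil d/2\rceil$ queries, whereas the arguments of Section~\ref{sec:earlier} give $d/3$.

\paragraph{Expected number of queries.}
The hybrid argument also applies when only the expected number of queries is bounded, and so does our count. Let $N$ be the number of queries made on $\A^{(0)}$. The proof of Theorem~\ref{thm:lower} shows that $Z+N\ge d$ whenever that run succeeds. Hence $\pi d\le(1-\pi)d+\mathbb{E}[N]$, that is, $\mathbb{E}[N]\ge(2\pi-1)d$. This bound is attained: with probability $2\pi-1$, read all of $\mathcal{T}$ and answer exactly; otherwise, read nothing and choose between the two possible values by a fair coin. The success probability is $(2\pi-1)+(1-\pi)=\pi$. It follows that an argument which uses the query budget only through $\sum_jp_j\le q$ cannot reach \eqref{eq:lower}.

\section{Discussion}

We have derived the lower bound of Lazzarino, Pearce, and Pritchard from two estimates of a single expectation. Compared with their proof, this removes the input distribution, the case distinction, and the minimax principle. The hybrid argument is already short, so the saving there is smaller: we remove the query probabilities, the selection of a rarely read column, and the union bound. Unlike either argument as recalled in Section~\ref{sec:earlier}, the count gives the exact query complexity, and so shows that adaptivity does not help on this family.

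The family is that of \cite{LPP26}, and the comparison of runs with a common seed is classical. We also claim no priority for the optimal constant as a fact about the OR function, which we regard as folklore. The contribution is the direct derivation and the resulting sharp form of the CUR theorem. As with the original, the result concerns a residual component confined to one unknown column. It does not prevent accurate estimation from few columns when the residual is evenly spread.

\end{document}
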